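# How many oscillations can a stochastic reaction network sustain under a linear drift condition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Briat and Khammash showed that a linear drift condition makes an irreducible stochastic reaction network ergodic. Population averages then stop oscillating, even when single cells do not. We ask how many oscillations of a fixed amplitude can occur first, for a population whose initial mean lies in the attractive set supplied by the condition. For arbitrary kinetics, the number is at most a constant times the number of states in a fixed dilation of that set. We then consider networks of $d$ species with first-order degradation, whose production rates lie between fixed positive multiples of $N$ and have slope at most $h$. For large $N$, and $h$ between a constant and $N$, the largest number of oscillations is of order $hN$ if $d=2$ and $N(hN)^{(d-1)/2}$ if $d\ge3$, up to powers of $\log N$ in the lower bounds. At a fixed, sufficiently large slope, linear growth in the copy number is thus the limit for two species, whereas three species can reach order $N^2/\log N$. The lower bounds use specially designed regulation functions.

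## Author Summary

Cells that start in phase drift apart, and the rhythm of the population fades. For a given oscillator, the number of visible cycles typically grows in proportion to the number of molecules. We examine whether a better design can do more with the same molecules and the same steepness of regulation. In networks of regulated production and first-order degradation, it cannot with two species, and it can with three. The third species leaves room for the network to count its own revolutions. The price is a longer period, which we show is unavoidable.

## Introduction

The framework of Gupta, Briat and Khammash [1] certifies ergodicity and convergence of moments by means of a linear function of the molecular counts. Their examples include a repressilator, a p53 circuit and a circadian clock. For the clock they display a single cell that keeps oscillating, and a population average that rings for a while and then settles. Their certificate guarantees that the ringing ends. Here we ask what it says about the number of cycles before that happens.

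For a fixed system with a stable limit cycle, weak-noise theory gives a number of coherent cycles proportional to the system size [2]. This does not bound the best design at each size, because the design is held fixed in the limit.

Bounds valid for all designs are known for finite chains. By work of Dmitriev and Dynkin [3], the eigenvalues of an $n$-state generator satisfy $|\mathrm{Im}\,\lambda|\le\cot(\pi/n)|\mathrm{Re}\,\lambda|$. Baumann and Linnhoff-Popien [4] recently bounded several rhythms at once in terms of the number of states. Barato and Seifert [5] conjectured a bound in terms of cycle affinities, which Ohga, Ito and Kolchinsky [6] proved.

The networks of [1] have infinitely many states, and we treat their population averages directly, including transients. We first show that the drift condition can replace finiteness. With $d$ species at copy number $N$, this gives a bound of order $N^d$. Our main result is that the true exponent is smaller when regulation has bounded slope. It equals $1$ for $d=2$ and $(d+1)/2$ for $d\ge3$.

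The first bound is an averaged relative of the polygon argument of [3]. The proof for $d=2$ adapts the cycle decomposition and isoperimetric argument of [6] to a non-stationary flow. To our knowledge, the exponent $(d+1)/2$ and the networks that attain it are new.

**Stochastic models.** A network has a state space $\mathcal S\subset\mathbb N_0^d$ and finitely many reactions, with propensities $\lambda_k$ and stoichiometric vectors $\zeta_k$. Its Markov process $X(t)$ has generator
$$\mathbb Ag(x)=\sum_k\lambda_k(x)\big(g(x+\zeta_k)-g(x)\big).$$
We write $\mathbb E_x$ for expectation from the state $x$, and $\mathrm i$ for the imaginary unit.

## Results

### Preliminaries

We use the first inequality of the drift-diffusivity condition of [1].

**Condition DD1.** There are a positive vector $v$ and constants $c_1,c_2>0$ such that $V(x)=\langle v,x\rangle$ satisfies $\mathbb AV\le c_1-c_2V$ on $\mathcal S$.

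The process is then non-explosive [7]. Put $\widehat C=c_1/c_2$. We consider initial distributions whose mean lies in the attractive set of [1], that is,
$$\mathbb E\,V(X(0))\le\widehat C.\tag{1}$$
Dynkin's formula for $e^{c_2t}V$ and Fatou's lemma show that this inequality persists at all later times.

**Definition.** Let $Q$ be a positive integer and $0<a\le1$. A network *sustains $Q$ oscillations of amplitude $a$ and period $P$* if there are an initial distribution satisfying (1) and an observable $F:\mathcal S\to[-1,1]$ such that
$$\left|\frac1T\int_0^Te^{-\mathrm i\omega t}\,\mathbb EF(X(t))\,dt\right|\ge a,\qquad\omega=\frac{2\pi}P,\quad T=QP.\tag{2}$$

A constant signal contributes nothing to (2). For a weakly damped signal $e^{-t/t_c}\cos\omega t$ and a small fixed $a$, the largest such $Q$ is of order $\omega t_c$, the usual quality factor.

### General Results

All proofs are in the Supplementary Material S1.

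**Theorem 1 (State-counting bound).** *Suppose that a network satisfies DD1 and sustains $Q$ oscillations of amplitude $a$. Then, for a universal constant $C_0$,*
$$Q\le C_0\,a^{-3}|K|,\qquad K=\{x\in\mathcal S:V(x)\le10\,\widehat C/a^2\}.$$

Nothing else is assumed about the kinetics. In particular, when $v$ is conserved by the bimolecular reactions, as in one of the linear programs of [1], the bound does not depend on their rate constants.

## Methods

We now specialize to a class in which the exponents can be determined.

### Results for gene networks

Fix $d\ge2$, rates $\gamma_1,\dots,\gamma_d>0$ and numbers $0<\alpha<\beta$. For $N,h\ge1$, let $\mathcal G(N,h)$ be the class of networks on $\mathbb N_0^d$ with reactions
$$\emptyset\longrightarrow\mathbf S_i\ \text{ at rate }\gamma_if_i(x),\qquad\mathbf S_i\longrightarrow\emptyset\ \text{ at rate }\gamma_ix_i,$$
whose regulation functions satisfy
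$$\alpha N\le f_i(x)\le\beta N,\qquad|f_i(x)-f_i(x')|\le h\,|x-x'|_1.\tag{3}$$
The functions need not be monotone, and $f_i$ may depend on $x_i$. The parameter $N$ sets the copy number, and $h$ plays the role of a Hill coefficient.

These networks are irreducible and satisfy DD1 with $v=(1,\dots,1)$, $c_1=\beta N\sum_i\gamma_i$ and $c_2=\min_i\gamma_i$. We use these values in (1). From now on, $c$ and $C$ denote positive constants that depend only on $d,\gamma,\alpha,\beta$ and $a$.

**Theorem 2 (Upper bounds).** *If a network in $\mathcal G(N,h)$ sustains $Q$ oscillations of amplitude $a$ and period $P$, then $Q\le C(1+NP)$ and*
$$Q\le\begin{cases}C\,hN,&d=2,\\ C\,N(hN)^{(d-1)/2},&d\ge3.\end{cases}$$

**Theorem 3 (Lower bounds).** *There are constants $h_0,N_0$, depending on $d,\gamma,\alpha,\beta$, with the following property. Let $h\ge h_0$, $N\ge N_0$ and $h_*=\min\{h,N/\log N\}$. Then some network in $\mathcal G(N,h)$ sustains $Q$ oscillations of amplitude $1/4$, where*
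$$Q\ge\begin{cases}c\,h_*N,&d=2,\\ c\,N\left(h_*N/\log N\right)^{(d-1)/2},&d\ge3.\end{cases}$$
*The initial state is deterministic, the period is of order $Q/N$, and the observable is an affine function of $x_d$ clipped to $[-1,1]$.*

For $h_0\le h\le N$, the two theorems differ by a factor of at most $C(\log N)^{d-1}$. The exponents of $N$ at the two ends of this range are as follows.

| | $d=2$ | $d=3$ | $d\ge3$ |
|---|---|---|---|
| fixed $h\ge h_0$ | $1$ | $2$ | $(d+1)/2$ |
| $h=N$ | $2$ | $3$ | $d$ |

**First-order moments.** Theorem 2 also holds for the unbounded observable $F=x_i/N$. Indeed, $\frac d{dt}\mathbb EX_i=\gamma_i(\mathbb Ef_i-\mathbb EX_i)$. Integration by parts shows that the Fourier coefficient of $\mathbb EX_i$ exceeds that of $\mathbb Ef_i$ in modulus by at most $\widehat C/(2\pi Q)$. So either $Q\le C$, or the theorem applies to $f_i/(\beta N)$ with amplitude $a/(2\beta)$.

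### Repressilator

Consider the regulatory ring of the repressilator in [1], with production rates and thresholds scaled by $N$:
$$f_i(x)=N\left(\alpha+\frac{\beta-\alpha}{1+(x_{i-1}/N)^n}\right),\qquad n\ge1.$$
The slope is at most $(\beta-\alpha)n$, so Theorem 2 gives the following.

**Result 4.** *The three-gene ring sustains at most $CnN^2$ oscillations of amplitude $a$. Any two-species network in the class with the same slope bound sustains at most $CnN$.*

## Discussion

The exponents have a geometric reading. Regulation of slope $h$ cannot keep two trajectories apart if they are closer than about $\sqrt{N/h}$ molecules. A cross-section of the state space therefore holds about $(hN)^{(d-1)/2}$ separate strands of a closed track. Each strand takes about $N$ reaction events to traverse, and the number of coherent laps is proportional to the total number of events in a lap.

For $d\ge3$, parallel strands can be joined into a single loop, like the turns of a coil. In the plane, neighbouring strands of a simple loop run in opposite directions. The drift needs a distance $N/h$ to reverse, which leaves room for only $h$ strands.

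The networks of Theorem 3 show what the constraints (3) permit. They have finely structured regulation functions and are started on their tracks, and we do not propose them as models of natural clocks. We have not determined the exact logarithmic factors. We also do not know whether monotone rings such as the repressilator can exceed linear growth in $N$ at bounded slope.

## Supplementary Material S1: Proofs

### A phase function

Assume DD1, (1) and (2). Define
$$\phi(x)=\frac1T\int_0^Te^{-\mathrm i\omega t}\,\mathbb E_xF(X(t))\,dt,\qquad\Gamma(x)=\sum_k\lambda_k(x)|\phi(x+\zeta_k)-\phi(x)|^2.$$
Let $T_0=aT/4$, and let $\mu$ be the law of $X$ at an independent uniform time in $[0,T_0]$.

**Lemma 5.** *We have $|\phi|\le1$ and $\mathbb A\phi=\mathrm i\omega\phi+\varepsilon$, where $|\varepsilon|\le2/T$. Moreover,*
$$\mu(|\phi|)\ge\frac a2,\qquad\mathbb E\int_t^{t+T_0}\Gamma(X(s))\,ds\le2\quad\text{for all }t\ge0.\tag{4}$$
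*In particular, $\mu(\Gamma)\le2/T_0$.*

*Proof.* The backward equation and integration by parts give the formula for $\mathbb A\phi$, with $\varepsilon(x)=(\mathbb E_xF(X(T))-F(x))/T$. Hence
$$\Gamma=\mathbb A|\phi|^2-2\,\mathrm{Re}(\bar\phi\,\mathbb A\phi)\le\mathbb A|\phi|^2+4/T.$$
Apply Dynkin's formula up to the exit times of finite sets and use monotone convergence. This bounds the expectation in (4) by $1+4T_0/T\le2$.

The process
$$e^{-\mathrm i\omega t}\phi(X(t))-\phi(X(0))-\int_0^te^{-\mathrm i\omega s}\varepsilon(X(s))\,ds\tag{5}$$
is a local martingale that is bounded on bounded intervals. It is therefore a martingale, with second moment $\mathbb E\int_0^t\Gamma(X(s))\,ds$. By (2), $|\mathbb E\phi(X(0))|\ge a$. Thus $|\mathbb E\phi(X(t))|\ge a-2t/T\ge a/2$ for $t\le T_0$. ∎

The next lemma says that the values of $\phi$ cannot cluster near a few points when $Q$ is large.

**Lemma 6.** *Let $Z\subset\mathbb C$ be nonempty with at most $M$ points, and put $\Delta=\sum_{x\in K}\mu(x)\,\mathrm{dist}(\phi(x),Z)$. Then, for a universal constant $C_1$,*
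$$\frac{a^2}{10}\le\pi M\Delta+\frac{C_1M}{aQ}.$$

*Proof.* All constants in this proof are universal. With $\arg0=0$, define on $\mathbb R/2\pi\mathbb Z$
$$b(\theta)=\max\{0,\,1-M\,\mathrm{dist}(\theta,\arg Z)\}.$$
Its mean $\bar b$ is at most $1/(2\pi)$. Let $g$ be the periodic primitive of $b-\bar b$ with $g(0)=0$, and put $G(re^{\mathrm i\theta})=r^2g(\theta)$.

On the unit disc, $G$ and $\nabla G$ are bounded by a constant, and $\nabla G$ is $CM$-Lipschitz. The derivative of $G$ at $z$ in the direction $\mathrm iz$ is $|z|^2(b(\arg z)-\bar b)$. Taylor's formula and Lemma 5 give
$$\left|\mathbb A(G\circ\phi)-\omega|\phi|^2\big(b(\arg\phi)-\bar b\big)\right|\le C/T+CM\Gamma.$$
By (4), this also provides the integrability needed for Dynkin's formula, which yields $|\mu(\mathbb A(G\circ\phi))|\le C/T_0$. Since $\omega T_0=\pi aQ/2$, we obtain
$$\mu\big(|\phi|^2(b(\arg\phi)-\bar b)\big)\le\frac{C_1M}{aQ}.\tag{6}$$

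The angle between $z\ne0$ and any $z'$ is at most $\pi|z-z'|/|z|$. Hence $|z|^2(1-b(\arg z))\le\pi M\,\mathrm{dist}(z,Z)$ on the unit disc. Markov's inequality gives $\mu(K^c)\le a^2/10$, so
$$\mu\big(|\phi|^2(1-b(\arg\phi))\big)\le\frac{a^2}{10}+\pi M\Delta.\tag{7}$$
The left sides of (6) and (7) add up to $(1-\bar b)\mu(|\phi|^2)$, which is at least $a^2/5$ by (4). ∎

**Proof of Theorem 1.** Take $Z=\phi(K)$ and $M=|K|$ in Lemma 6. Then $\Delta=0$. ∎

### The resolution of a gene network

**Lemma 7.** *Let $\ell=\lfloor c\sqrt{N/h}\rfloor$, with $c$ sufficiently small. Two copies of a network in $\mathcal G(N,h)$, started at states with $|x-x'|_1\le\ell/4$, can be coupled so that they agree at time $1/h$ with probability at least $1/3$.*

*Proof.* We may assume $x\ne x'$, so that $\ell\ge4$. Write $Y=X-X'$. Let the production events of species $i$ occur separately in the two copies when $Y_i\ne0$. Let every other pair of corresponding reactions fire together at the smaller of its two rates, with the excess rate acting on one copy alone. Then $|Y|_1$ changes by unit steps, and $Y=0$ is absorbing.

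Put $\psi(n)=n-n^2/(4\ell)$ and $\Psi=\sum_i\psi(|Y_i|)$. The function $\psi$ increases on $[0,\ell]$, and
$$\psi(n\pm1)-\psi(n)=\pm\Big(1-\frac n{2\ell}\Big)-\frac1{4\ell}.$$
Suppose that $0<|Y|_1<\ell$. Degradation cannot increase $\Psi$. By (3), production of species $i$ contributes at most $\gamma_ih\ell$ to the drift of $\Psi$ if $Y_i=0$, and at most $\gamma_i(h\ell-\alpha N/(2\ell))$ otherwise. Some coordinate is of the second kind, so for small $c$ the total drift is at most $-h\ell$.

Let $t_*$ be the first time at which $|Y|_1\in\{0,\ell\}$. Optional stopping gives
$$\tfrac34\ell\;\mathbb P(|Y(t_*)|_1=\ell)+h\ell\;\mathbb Et_*\le\ell/4.$$
The copies thus fail to meet by time $1/h$ with probability at most $1/3+1/4$. ∎

**Proof of Theorem 2, except for the bound $ChN$.** Let $q=\sum_k\lambda_k$. Since (1) persists, $\mu(q)\le CN$. The Cauchy–Schwarz inequality gives $|\mathbb A\phi|\le\sqrt{q\Gamma}$, so Lemma 5 yields $\omega a/2\le2/T+C\sqrt{N/T}$. Therefore
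$$Q\le C\big(1+\sqrt{NT}\big).\tag{8}$$
Substituting $T=QP$ gives $Q\le C(1+NP)$.

If $h>N$, the remaining bounds, including the one for $d=2$, follow from Theorem 1 because $|K|\le CN^d$. Assume henceforth that $h\le N$. Put $\tau=1/h$ and
$$s(x)=\mathbb E_x\big|\phi(X(\tau))-e^{\mathrm i\omega\tau}\phi(x)\big|.$$
By (5), $s(x)\le2\tau/T+(\mathbb E_x\int_0^\tau\Gamma(X(t))\,dt)^{1/2}$. Averaging over $\mu$ and using (4), we get
$$\mu(s)\le2\tau/T+\sqrt{2\tau/T_0}.\tag{9}$$

Cover $K$ by disjoint lattice cubes with $\lfloor\ell/(4d)\rfloor+1$ points per side. At most $M=C(hN)^{d/2}$ cubes are needed. If $x$ and $x'$ lie in one cube, the triangle inequality on the coupling event of Lemma 7 gives
$$|\phi(x)-\phi(x')|\le3\big(s(x)+s(x')\big).$$
Choose in each cube a state that minimizes $s$, and let $Z$ consist of the values of $\phi$ at these states. Then $\Delta\le6\mu(s)$.

If $hT\ge1$, Lemma 6 and (9) give $1\le CM/\sqrt{hT}+CM/Q$. Consequently,
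$$Q\le C(hN)^{d/2}\qquad\text{or}\qquad T\le C(hN)^d/h.\tag{10}$$
The second alternative also holds if $hT<1$. By (8) and $h\le N$, either alternative implies
$$Q\le C(hN)^{d/2}\sqrt{N/h}=CN(hN)^{(d-1)/2}.\qquad∎$$

### Two species

**Proof that $Q\le ChN$ when $d=2$.** By (10), we may assume $T\le CN^3$.

*Step 1: truncation.* We have
$$\mathbb Ae^V\le e^V\big((e-1)c_1-(1-e^{-1})c_2V\big)\le2c_1e^{3\widehat C}.$$
Put $R_0=8\widehat C/a$, so that $\mathbb P(V(X(0))>R_0)\le a/8$. From a state with $V\le R_0$, the probability that $V$ reaches a level $R>R_0$ by time $T$ is at most $(1+2c_1T)e^{R_0-R}$. Choose an integer $R\le CN$ that makes this at most $a/8$.

Switch off production when $V=R$, and replace the initial state by $0$ when $V(X(0))>R_0$. The resulting chain is irreducible on the triangle $\{V\le R\}$ and satisfies DD1 and (1). It agrees with $X$ up to time $T$ with probability at least $1-a/4$, so it satisfies (2) with amplitude $a/2$. From now on $\phi,\Gamma,\mu,T_0$ refer to this chain and this amplitude, and $q(x,x')$ denotes its transition rates.

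*Step 2: decomposition of the current.* For an edge $e=(x,x')$, put
$$I_e=\mu(x)q(x,x')-\mu(x')q(x',x),\qquad S_e=\mu(x)q(x,x')+\mu(x')q(x',x),$$
and $\nabla_e\phi=\phi(x')-\phi(x)$. Discard the edges with $I_e=0$ and orient the others so that $I_e>0$.

By the forward equation, the net outflow at $x$ is $(\mathbb P(X(0)=x)-\mathbb P(X(T_0)=x))/T_0$. Every nonnegative flow on a finite directed graph is a sum of flows along simple directed cycles and along simple directed paths from sources to sinks [8]. Thus $I=\sum_p\nu_p\mathbf 1_p$ with $\nu_p>0$, and the weights of the paths add up to at most $1/T_0$.

For each path or cycle $p$, define
$$W_p=\sum_{e=(x,x')\in p}\mathrm{Im}\big(\overline{\phi(x)}\,\nabla_e\phi\big),\qquad B_p=\sum_{e\in p}\frac{I_e}{S_e},\qquad E_p=\sum_{e\in p}\frac{S_e}{I_e}|\nabla_e\phi|^2.$$
The summand of $W_p$ changes sign when an edge is reversed. Lemma 5 therefore gives
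$$\omega\,\mu(|\phi|^2)\le\frac2T+\sum_p\nu_pW_p,\qquad\sum_p\nu_pE_p\le\mu(\Gamma)\le\frac2{T_0}.\tag{11}$$
Also, $\sum_{e\in p}|\nabla_e\phi|\le\sqrt{B_pE_p}$ by the Cauchy–Schwarz inequality.

*Step 3: paths.* A simple path has at most $CN^2$ edges, so $B_p\le CN^2$ and $|W_p|\le CN\sqrt{E_p}$. Another use of the Cauchy–Schwarz inequality shows that the paths contribute at most $CN/T_0$ to $\sum_p\nu_pW_p$.

*Step 4: cycles.* On a cycle, subtracting a constant from $\phi$ leaves $W_p$ unchanged. Subtracting its value at one vertex of $p$ gives $|W_p|\le(\sum_{e\in p}|\nabla_e\phi|)^2\le B_pE_p$.

For $t\ge1$ we have $(t-1)/(t+1)\le\frac12\log t$. Apply this to the ratio of the two fluxes across each edge. The factors of $\mu$ cancel around the cycle, leaving
$$B_p\le\frac12\sum_{(x,x')\in p}\log\frac{q(x,x')}{q(x',x)}.$$
Since $p$ is a simple planar cycle, this sum equals, up to sign, the sum of the same expression over the unit squares that $p$ encloses. There are at most $R^2$ such squares. By (3), each contributes in modulus
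$$\left|\log\frac{f_1(x)f_2(x+e_1)}{f_1(x+e_2)f_2(x)}\right|\le\frac{2h}{\alpha N},$$
where $e_1,e_2$ are the coordinate vectors. Hence $B_p\le ChN$, and the cycles contribute at most $ChN/T_0$.

Since $\mu(|\phi|^2)\ge a^2/16$, inequality (11) now gives $2\pi Q=\omega T\le ChN$. ∎

### Construction of the clocks

We now prove Theorem 3. Let $A$ be a large constant, take $h_0=A^4$, and let $N_0$ be large in terms of $A$. Until the last step, the constants $c,C$ and those in $O(\cdot)$ do not depend on $A$. Set
$$\kappa=\frac{h_*}{A^3},\qquad r=\frac N\kappa,\qquad w=A\sqrt{\frac{N\log N}\kappa}.$$
Then $\kappa\ge A$, $\kappa w\le N/\sqrt A$ and $w\le r/\sqrt A$. As $N\to\infty$, we have $w\to\infty$ and $w/N\to0$ uniformly in $h$. Let $x^*$ have all coordinates equal to $(\alpha+\beta)N/2$, and put $\delta=(\beta-\alpha)/8$. Let $\Lambda$ be the $1$-periodic triangular wave with $\Lambda(0)=-1$ and $\Lambda(1/2)=1$.

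A *track of length $L$* is a set $U$ of lattice points in $\{|x-x^*|_\infty\le2\delta N\}$, together with maps $\sigma:U\to\mathbb R/L\mathbb Z$ and $y:U\to\mathbb R^{d-1}$ and invertible $d\times d$ matrices $J(x)$, with the following properties.

- **(T1)** The matrices $J$ and $J^{-1}$ are $O(1)$. On $U$, the map $J^{-1}$ is $O(1/r)$-Lipschitz and $y$ is $O(1)$-Lipschitz.
- **(T2)** If $x\in U$, $|y(x)|\le w$ and $\zeta=\pm e_i$, then $x+\zeta\in U$. The increment of $(\sigma,y)$ is $J(x)\zeta$, with errors $O(1/r)$ in $\sigma$ and $O(1/r+w/N)$ in $y$.
- **(T3)** For some $H\ge cN$, we have $|(x_d-x^*_d)/H-\Lambda(\sigma(x)/L)|\le1/20$ on $U$. Some $x_0\in U$ has $|y(x_0)|\le w/2$.

Increments of $\sigma$ are always represented by the real number of least modulus.

**Step 1: a tour of a grid.** Let $j\ge2$. The box $\{1,\dots,n\}\times\{1,\dots,2n\}^{j-2}$ has a Hamiltonian path starting at $(n,1,\dots,1)$. In $\{1,\dots,2n\}^j$, follow this path forwards at height $1$, backwards at height $2$, and so on up to height $2n$. Cross to the other half of the grid, descend along the mirror image, and cross back. This is a Hamiltonian cycle with $m=(2n)^j$ vertices.

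Give the grid a spacing $D$ that is small compared with $\delta N$, and take $n=\lfloor\delta N/(2D)\rfloor$. Its half-width $H=(2n-1)D/2$ lies in $[\delta N/4,\delta N/2]$. Let $\chi:\mathbb R/m\mathbb Z\to\mathbb R^j$ traverse the cycle linearly, one edge per unit of parameter. Measured from the centre of the grid, the last coordinate of $\chi(s)$ is $H\Lambda(s/m)+O(D)$. Moreover,
$$|\chi(s+l)-\chi(s)|\ge D/\sqrt2\qquad\text{for every integer }l\notin m\mathbb Z.\tag{12}$$
Indeed, disjoint edges are at least $D$ apart. On consecutive edges, the two points lie at distances $tD$ and $(1-t)D$ from the common vertex, in opposite or perpendicular directions.

**Step 2: a track for $d\ge3$.** Take $j=d-1$ and $D=10w$, and centre the grid at $(\delta N,0,\dots,0)$. Let $(\rho,\theta)$ be the polar coordinates of $(x_1-x_1^*,x_2-x_2^*)$, and put
$$z=(\rho,\,x_3-x_3^*,\dots,x_d-x_d^*).$$
Let $U$ consist of the lattice points at which some determination $\theta\in\mathbb R/2\pi m\mathbb Z$ of the polar angle satisfies $|z-\chi(\theta/2\pi)|\le2w$. This determination is unique by (12), since $D/\sqrt2>7w$. Define
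$$\sigma=N\theta,\qquad y=z-\chi(\theta/2\pi),\qquad L=2\pi mN,$$
and let $J$ be the Jacobian matrix of $(N\theta,z)$. Each revolution around the axis thus advances the track by one vertex of the tour.

The matrix $J$ does not depend on the determination of $\theta$. In the region $\delta N/4\le\rho\le2\delta N$, which contains $U$, both $J$ and $J^{-1}$ are bounded and $O(1/N)$-Lipschitz. This suffices because $r\le N$.

Continue $\theta$ along a segment of length $t\le w$ that starts in $U$. Then $z$ changes by at most $t$, and $\chi(\theta/2\pi)$ changes by $O(tw/N)\le t$. The continued value of $y$ has norm at most $4w$. If the endpoint lies in $U$, then (12) shows that the continued determination is the one attached to that endpoint. This proves (T2), and the Lipschitz bound for $y$ at distances up to $w$. At larger distances that bound follows from $|y|\le2w$.

Property (T3) follows from Step 1 and $w=o(N)$, with $x_0$ a lattice point nearest to a point of the curve $z=\chi(\theta/2\pi)$. The length $L$ is of order $N(N/w)^{d-1}$.

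**Step 3: a track for $d=2$.** Take $j=2$ and $D=r$, and centre the grid at $x^*$. Convolve $\chi$ with a fixed smooth even probability density supported in $[-1/4,1/4]$. This rounds the corners and gives a regular simple closed curve $\tilde\chi$. After rescaling by $r$, the curve is made of finitely many shapes up to isometry. It therefore has a tubular neighbourhood of radius $cr$, with coordinates $(\sigma,y)$ defined by
$$x=\tilde\chi(\sigma/r)+y\,\mathbf n(\sigma/r),$$
where $\mathbf n$ is the unit normal. The Jacobian matrix $J$ of $(\sigma,y)$ and its inverse are bounded, with derivatives $O(1/r)$.

Let $U$ consist of the lattice points of this neighbourhood with $|y|\le2w$. Since $w\le r/\sqrt A$ and $r\le N/A$, properties (T1)–(T3) hold for large $A$. Here (T1) follows from the derivative bounds for points closer than a small multiple of $r$, and from boundedness for the others. The length $L=mr$ is of order $N^2/r=\kappa N$.

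**Step 4: the regulation functions.** Put $u=N/A$ and $U_0=\{x\in U:|y(x)|\le w\}$. On $U_0$ define
$$f(x)=x+\mathrm{diag}(\gamma)^{-1}J(x)^{-1}\begin{pmatrix}u+\xi(x)\\-\kappa\,y(x)\end{pmatrix}.$$
By (T2), $\mathbb A\sigma(x)$ is an affine function of the number $\xi(x)$, with slope $1+O(1/r)$ and value $u+O(\kappa)$ at zero. We can therefore choose $\xi(x)=O(\kappa)$ so that, on $U_0$,
$$\mathbb A\sigma=u,\qquad\mathbb Ay=-\kappa y+O(\kappa+w).\tag{13}$$

We have $|f(x)-x|=O(N/\sqrt A)$, so $\alpha N\le f_i\le\beta N$ on $U_0$ for large $A$. Distinct lattice points are at least one unit apart, so $\xi$ is $O(\kappa)$-Lipschitz. By (T1), each $f_i$ then has Lipschitz constant $1+O(\kappa)\le h$ on $U_0$.

Extend $f_i$ to all states by McShane's formula $\min_{x'\in U_0}\{f_i(x')+h|x-x'|_1\}$, and clip the result to $[\alpha N,\beta N]$. This gives a network in $\mathcal G(N,h)$. Start it at $x_0$, which satisfies (1) because $V(x_0)\le d\beta N\le\widehat C$.

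**Step 5: the process stays on the track.** On $U_0$, the total reaction rate is $O(N)$ and the jumps of $y$ are $O(1)$. For $w/2\le|y|\le w$, equation (13) gives
$$\mathbb A|y|\le-\kappa|y|+O(\kappa+w+N/w)\le-\kappa w/4.$$
The last inequality uses $w\to\infty$, $\kappa\ge A$ and $\kappa w^2/N=A^2\log N$.

Take $\eta=c\kappa w/N\le1$ with $c$ small. In the same region,
$$\mathbb Ae^{\eta|y|}\le e^{\eta|y|}\big(\eta\,\mathbb A|y|+CN\eta^2\big)\le0.$$
For $|y|<w/2$ we have $\mathbb Ae^{\eta|y|}\le CNe^{\eta w/2}$. By optional stopping, the probability of leaving $U_0$ by time $T$ is at most
$$(1+CNT)\,e^{-\eta w/2}=(1+CNT)\,N^{-cA^2/2}.$$
Since $L\le CN^d$, we can fix $A$ so large that this is at most $1/100$ whenever $NT\le L^2$.

**Step 6: the process keeps time.** Let $Q=\lfloor\varepsilon_0L\rfloor$, $P=L/u$ and $T=QP$, where $0<\varepsilon_0\le1/A$. Then $NT\le A\varepsilon_0L^2\le L^2$.

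Lift $\sigma(X(t))$ to a real-valued process $\sigma_t$ by adding up its increments. By (13), the process $\sigma_t-\sigma_0-ut$, stopped on leaving $U_0$, is a martingale with variance at most $CNT$ on $[0,T]$. For small $\varepsilon_0$, Doob's inequality shows that its modulus exceeds $L/80$ on $[0,T]$ with probability at most $1/100$.

Let $F(x)$ be $(x_d-x_d^*)/H$ clipped to $[-1,1]$. The wave $\Lambda$ is $4$-Lipschitz. By (T3), with probability at least $49/50$,
$$\big|F(X(t))-\Lambda(\sigma_0/L+t/P)\big|\le1/10\qquad\text{for all }t\le T.$$
Hence $\mathbb EF(X(t))$ differs from this wave by at most $0.14$ on $[0,T]$. The first Fourier coefficient of $\Lambda$ has modulus $4/\pi^2$, and $4/\pi^2-0.14>1/4$. Thus (2) holds with $a=1/4$.

The lengths found in Steps 2 and 3 give the stated lower bounds on $Q$, and $P=AL/N$ is of order $Q/N$. ∎

## References

1. Gupta A, Briat C, Khammash M (2014) A scalable computational framework for establishing long-term behavior of stochastic reaction networks. PLoS Comput Biol 10: e1003669. arXiv:1304.5404.
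2. Gaspard P (2002) The correlation time of mesoscopic chemical clocks. J Chem Phys 117: 8905–8916.
3. Dmitriev N, Dynkin E (1946) On characteristic roots of stochastic matrices. Izv Akad Nauk SSSR Ser Mat 10: 167–184.
4. Baumann M, Linnhoff-Popien C (2026) Can one hear the size of a clock? arXiv:2611.10252.
5. Barato AC, Seifert U (2017) Coherence of biochemical oscillations is bounded by driving force and network topology. Phys Rev E 95: 062409.
6. Ohga N, Ito S, Kolchinsky A (2023) Thermodynamic bound on the asymmetry of cross-correlations. Phys Rev Lett 131: 077101.
7. Meyn SP, Tweedie RL (1993) Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. Adv Appl Probab 25: 518–548.
8. Ahuja RK, Magnanti TL, Orlin JB (1993) Network Flows. Prentice Hall, Section 3.5.
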